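# Gray Code Enumeration and the Convergence Rate of Array-RQMC

Claude

*Autonomous unpublished manuscript*

**Summary.** Array-RQMC simulates $n$ copies of a Markov chain, sorts them at each step, and gives the $i$th point of a randomized point set to the chain of rank $i$. We show that the order in which one-dimensional Sobol' points are listed can change the convergence rate of the variance. Our first result concerns a fixed number of steps of a chain on $[0,1]$, simulated by inversion with nested uniform scrambling. It assumes smooth positive transition densities, a strict form of stochastic monotonicity, and smooth costs, the last of which is strictly increasing. The natural order then gives a variance asymptotic to an explicit multiple of $n^{-2}$. The Gray code order gives $n^{-3}$ up to logarithmic factors, and no order does better than $n^{-3}$. Our second result concerns the average waiting time of a fixed number of customers in an $M/M/1$ queue, under nested or linear scrambling. There the exact rates are $n^{-2}\log n$ for the natural order and $n^{-2}$ for the Gray code.

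## 1 Introduction

The array-RQMC method was introduced by L'Ecuyer, Lécot, and Tuffin [9]. In their experiments with an $M/M/1$ queue, they listed the Sobol' points in Gray code order, a standard device for generating them quickly [1]. They noticed that, with one uniform per step, the natural order generally gave a smaller variance reduction, and they left this unexplained.

For a continuous state space, the best variance bound that we know of is $O(n^{-3/2})$. It was proved in [10] for stratified points and extended to scrambled nets in [4]. These results allow rougher costs than ours. A rate $o(n^{-1})$ holds in much greater generality [5], and [7] contains a recent review. Rates of about $n^{-2}$ have been observed empirically [8, 11].

In this paper, we ask whether the enumeration affects the *rate* of convergence, and we prove that it does. For a class of smooth monotone chains on an interval, with nested scrambling, the Gray code improves the exponent from 2 to 3, which is the best exponent any enumeration can give (Proposition 1). For the queue and the linear scrambling used in [9], it gains a factor of exact order $\log n$ (Proposition 3). In both cases the horizon is fixed and each step uses one uniform. As in [9], the rank coordinate $i/n$ is not randomized. This differs from [4, 5], where that coordinate is scrambled too and the points are sorted again.

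In the natural order, the first digit of the points splits the sorted chains according to the pattern $+-+-$. With the Gray code the pattern is $+--+$, which cancels linear trends, and the same happens at each later digit except the last. This pairing is known in survey sampling as balanced systematic sampling [15]. Its effect here is to replace a Fourier basis by a cosine basis, as the baker's transformation does for lattice rules [3, 6].

Our variance formula adapts Owen's Haar analysis [13]. His rate for smooth integrands [14] does not apply, because one coordinate is not scrambled and the sorted states are not a smooth function of the rank. Most of our work goes into showing that the spacings between the states do not resonate with the signs.

The next section describes the two enumerations and expresses the variance through an oscillatory integral. Section 3 treats smooth chains, and Section 4 treats the queue.

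## 2 Array-RQMC with Two Enumerations

### 2.1 Model and Point Sets

Let $X_0=x_0$ and $X_j=\varphi_j(X_{j-1},U_j)$, where the states are real and the $U_j$ are independent and uniform on $[0,1)$. The goal is to estimate the mean of $Y=\sum_{j=1}^{\tau}c_j(X_j)$, for a fixed $\tau\ge2$.

Let $n=2^m$, and write each *rank* $i\in\{0,\dots,n-1\}$ as $\sum_l b_l2^l$. Its unscrambled point is, in base 2,

$$0.b_0b_1b_2\ldots\quad\text{(natural order)},\qquad 0.(b_0\oplus b_1)(b_1\oplus b_2)\ldots\quad\text{(Gray order)}.$$

Both formulas list the first $n$ one-dimensional Sobol' points.

*Nested scrambling* adds to each digit a fair bit, chosen independently for each string of preceding digits [13]. Each scrambled point $u_i$ is uniform. If two unscrambled points share exactly $q$ leading digits, then so do $u_i$ and $u_k$, and given $u_i$, the point $u_k$ is uniform under this constraint. *Linear scrambling*, meaning a left matrix scramble followed by a digital shift, gives the same law to each pair of points [12]. We apply both to infinitely many digits.

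At step $j$, the algorithm sorts the current states as $\xi_0\le\dots\le\xi_{n-1}$, scrambles the points afresh, and replaces $\xi_i$ by $\varphi_j(\xi_i,u_i)$. It returns the average $\bar Y_n$ of the $n$ total costs. Each copy has the law of the original chain [9, Proposition 1].

An *$r$-cell* is a dyadic interval of length $2^{-r}$. An *$r$-block* is a set of ranks $\{l2^r,\dots,(l+1)2^r-1\}$. In both orders, for $r\le m$,

$$\text{each $r$-block has exactly one point in each $r$-cell.}\tag{1}$$

An *$r$-class* is a maximal set of ranks whose unscrambled points share their first $r$ digits. Put $s_r(i)=1$ or $-1$ according as digit $r+1$ of the unscrambled point is 0 or 1. By (1), for $r<m$, these signs sum to zero over an $r$-class. Their sum over its intersection with an interval of ranks is at most 2 in absolute value.

Throughout, $n$ is large, $\mathrm i=\sqrt{-1}$, and $V$ denotes total variation. The positive constants $c$, $C$, and those in $\lesssim$, $\asymp$, $O(\cdot)$, depend only on the model.

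### 2.2 The Variance of One Step

Put $h_j(x)=E[\sum_{l\ge j}c_l(X_l)\mid X_j=x]$ and $f_j(x,u)=h_j(\varphi_j(x,u))$. The costs paid before step $j$ plus $h_j(X_j)$, summed over the copies, form a martingale. Hence

$$n^2\operatorname{var}[\bar Y_n]=\sum_{j=1}^\tau E\operatorname{var}\Big[\sum_i f_j(\xi_i,u_i)\,\Big|\,\xi\Big],\tag{2}$$

where $\xi$ is the sorted array before step $j$. For a cell $I$, let $a_I(g)$ be half the difference between the averages of $g$ over the left and right halves of $I$.

**Lemma 1.** *Let $g_0,\dots,g_{n-1}\in L^2[0,1]$, and use either scrambling.*

*(a) For any enumeration, $\operatorname{var}\sum_i g_i(u_i)=\sum_{r\ge0}T_r$, where*

$$T_r=2^{-r}\sum_{r\text{-cells }I}\ \sum_{r\text{-classes }\mathcal C}\Big(\sum_{i\in\mathcal C}s_r(i)\,a_I(g_i)\Big)^2 .$$

*(b) Use the natural or Gray order. Suppose that for each $I$ the sequence $a_I(g_i)$ consists of $O(1)$ monotone pieces, and that the weights $\omega_i$ have maximum modulus and total variation $O(1)$. Then $\operatorname{var}\sum_i\omega_ig_i(u_i)\lesssim\sum_i\operatorname{var}g_i(u_i)$.*

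*Proof.* We have $g=\int g+\sum_Ia_I(g)H_I$, where $H_I$ is $1$ on the left half of $I$ and $-1$ on the right half. By the law of a pair, $E[H_I(u_i)H_{I'}(u_k)]$ equals $2^{-r}s_r(i)s_r(k)$ if $I=I'$ is an $r$-cell and $i,k$ are in the same $r$-class. It is zero otherwise. This gives (a).

Summation by parts gives $|\sum_{i\in\mathcal C}s_r(i)\omega_ia_I(g_i)|\lesssim\max_{i\in\mathcal C}|a_I(g_i)|$. Bounding the squared maximum by the sum of squares proves (b). □

Let $N(y)=\#\{i:\xi_i\le y\}$. For a real integrable function $w$, define

$$Z(w,\theta)=\int w(y)\,e^{\mathrm i\theta N(y)}\,dy .$$

**Lemma 2.** *For each of the two orders and each $r<m$, there is a measure $\alpha_r$ on $[\pi2^{-r-1},\pi]$ such that, whenever $g$ is a primitive of $w$,*

$$2^{-r}\sum_{\mathcal C}\Big(\sum_{i\in\mathcal C}s_r(i)g(\xi_i)\Big)^2=\begin{cases}\displaystyle\int\Big|{\textstyle\int} w-Z(w,\theta)\Big|^2d\alpha_r(\theta)&\text{(natural)},\\[2mm] \displaystyle\int|\operatorname{Im}Z(w,\theta)|^2\,d\alpha_r(\theta)&\text{(Gray)}.\end{cases}$$

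*For each fixed $p<1$, $\int\theta^pd\alpha_r\lesssim2^{-pr}$. In the natural order, $\alpha_r$ has mass $1/4$.*

*Proof.* Put $D=2^r$. For $0\le a<D$, let $S_a$ be the signed sum over the class that contains $a$.

In the natural order, this class is $\{i\equiv a \bmod D\}$, with alternating signs. For $\theta=(2l+1)\pi/D$ with $0\le l<D$, summation by parts gives

$$\sum_ae^{\mathrm i\theta a}S_a=\sum_ie^{\mathrm i\theta i}g(\xi_i)=\frac{\int w-Z(w,\theta)}{e^{\mathrm i\theta}-1}.$$

Parseval's identity yields the formula, with masses $(2D\sin(\theta/2))^{-2}$. They sum to $1/4$ because $\sum_l\sin^{-2}((2l+1)\pi/2D)=D^2$. By conjugation, we may replace each $\theta>\pi$ by $2\pi-\theta$.

In the Gray order, the class consists of the residues $a$, $2D-1-a$, $2D+a$, $4D-1-a$ modulo $4D$, with signs $+,-,-,+$. For $\theta=(2l+1)\pi/2D$ with $0\le l<D$,

$$\sum_a\cos\big(\theta(a+\tfrac12)\big)S_a=\sum_i\cos\big(\theta(i+\tfrac12)\big)g(\xi_i)=-\frac{\operatorname{Im}Z(w,\theta)}{2\sin(\theta/2)}.$$

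Here we used $\sum_{i<k}\cos(\theta(i+\frac12))=\sin(\theta k)/(2\sin(\theta/2))$, which vanishes at $k=n$. The cosine matrix on the left, multiplied by $\sqrt{2/D}$, is orthogonal. This yields the formula, with masses $2(2D\sin(\theta/2))^{-2}$.

In both cases the $l$th frequency in $(0,\pi]$ has mass $O((2l+1)^{-2})$, which gives the moment bound. □

Thus the natural order carries a boundary term $\int w$, and the Gray order has none. It remains to show that $Z$ is small.

## 3 Convergence for Smooth Chains

**Assumption A.** The state space is $[0,1]$ and the costs are $C^4$. Each transition density $p_j(y\mid x)$ is positive and $C^4$ on $[0,1]^2$, and its distribution function satisfies

$$-\partial_xF_j(y\mid x)\ge c\,y(1-y).$$

Transitions are generated by inversion: $\varphi_j(x,\cdot)=F_j(\cdot\mid x)^{-1}$.

One example is $p(y\mid x)=1+\beta(2x-1)(2y-1)$ with $0<\beta<1$. Another is a normal density with mean $\beta x$, $\beta>0$, truncated to $[0,1]$. Smoothness gives the reverse bound $-\partial_xF_j\lesssim y(1-y)$.

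**Proposition 1.** *Suppose that Assumption A holds and that nested scrambling is used.*

*(a) In the natural order, $\operatorname{var}[\bar Y_n]=\Gamma n^{-2}+O(n^{-5/2}\log^Cn)$, where*

$$\Gamma=\frac14\sum_{j=2}^\tau\ \sum_{\text{all cells }I}a_I\big(f_j(1,\cdot)-f_j(0,\cdot)\big)^2<\infty .$$

*If $c_\tau$ is strictly increasing, then $\Gamma>0$.*

*(b) In the Gray order, $\operatorname{var}[\bar Y_n]=O(n^{-3}\log^Cn)$.*

*(c) If $c_\tau$ is not constant, then $\operatorname{var}[\bar Y_n]\ge cn^{-3}$ for every enumeration of the points.*

This rests on the following estimate.

**Proposition 2.** *Suppose that Assumption A holds and that nested scrambling is used, in the natural or Gray order. For the array obtained after any step $j\in\{1,\dots,\tau\}$, and for $\pi/n\le\theta\le\pi$,*

$$E|Z(w,\theta)|^2\lesssim\|w\|_{C^2[0,1]}^2\,\frac{\log^Cn}{n\theta}.$$

*Proof of Proposition 1.* Apply Lemma 1(a) to each term of (2). The functions $f_j$ are $C^4$. For $r\ge m$ the classes are singletons, so $\sum_{r\ge m}T_r$ is the sum of the squared $L^2$ distances between the functions $f_j(\xi_i,\cdot)$ and their averages on $m$-cells. Thus

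$$\sum_{r\ge m}T_r=\frac1{12n^2}\sum_i\big(\|\partial_uf_j(\xi_i,\cdot)\|_2^2+o(1)\big)=O(1/n).$$

If $c_\tau$ is not constant, then $\min_x\|\partial_uf_\tau(x,\cdot)\|_2>0$. This proves (c).

Now let $r<m$. At step 1 all states are equal, so $T_r=0$. At a step $j\ge2$, apply Lemma 2 to $w_I(x)=\partial_xa_I(f_j(x,\cdot))$, which satisfies $\|w_I\|_{C^2}\lesssim2^{-r}$. By Proposition 2,

$$\sum_{r\text{-cells }I}\int E|Z(w_I,\theta)|^2d\alpha_r\lesssim2^r\,4^{-r}\,\frac{2^r\log^Cn}{n}=\frac{\log^Cn}n .$$

Summing over $r<m$ proves (b).

For (a), note that $\int w_I=a_I(f_j(1,\cdot)-f_j(0,\cdot))=O(2^{-r})$. The levels $r\ge m$ therefore contribute $O(1/n)$ to $\Gamma$. The expansion follows from Lemma 2 and the Cauchy–Schwarz inequality. If $c_\tau$ is strictly increasing, then $f_\tau(1,u)-f_\tau(0,u)$ is positive on $(0,1)$ and vanishes at the endpoints. It is not constant, so $\Gamma>0$. □

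The next proof uses two standard inequalities [2]. By Chernoff's bound, a sum of independent variables in $[0,b]$ with total mean $\mu$ lies in $[\mu/2,2\mu]$ with probability at least $1-2e^{-c\mu/b}$. By the Efron–Stein inequality, the variance of a function of independent variables is at most the sum of the mean squared changes caused by resampling them one at a time.

*Proof of Proposition 2.* Assume $\|w\|_{C^2}\le1$, and put

$$M=\pi/\theta,\qquad\delta=M/n,\qquad\zeta=e^{\mathrm i\theta}-1,\qquad L=\log^2n .$$

We must show that $E|Z|^2\lesssim L^C\delta$. Call an event *negligible* if its probability is at most $n^Ce^{-cL}$. All the variables that we average are bounded by powers of $n$, so we may discard such events.

**Part 1: the first step.** For $j=1$, the sorted states are $y_l=\varphi_1(x_0,(l+v_l)/n)$, with independent uniforms $v_l$. Let $g'=w$, $y_{-1}=0$, and $y_n=1$. Then

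$$Z=\sum_{l=0}^ne^{\mathrm i\theta l}\big(g(y_l)-g(y_{l-1})\big).$$

The expected increments form a sequence with maximum modulus and total variation $O(1/n)$, so $|EZ|\lesssim\delta$. By independence, $E|Z-EZ|^2\lesssim1/n$. This settles $j=1$.

**Part 2: localization.** Let $j\ge2$. From now on $\xi$ is the array before step $j$, on which we condition, and $N$ counts the new states. With $P_i(y)=F_j(y\mid\xi_i)$,

$$N(y)=\#\{i:u_i\le P_i(y)\}.$$

Here $P_i(y)$ is nonincreasing in $i$, $P_i'\asymp1$, and $P_i''=O(1)$.

Applying (1) with $2^r\asymp\sqrt n$ gives $N(y)=\sum_iP_i(y)+O(\sqrt n)$. By Koksma's inequality and induction, every empirical distribution function is within $O(n^{-1/2})$ of the true one, as in [9, Proposition 3]. The true densities are bounded above and below. So for every interval $J\subseteq[0,1]$,

$$cn|J|-C\sqrt n\le\#\{i:\xi_i\in J\}\le Cn|J|+C\sqrt n.\tag{3}$$

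A smooth partition of unity splits $w$ into a remainder of $L^1$ norm $O(1/n)$ and $O(\log n)$ pieces, indexed by powers of two $\sigma\in[1/n,1/4]$. It suffices to treat one piece. We may thus assume that $w$ is supported on $U_0=\{y:\sigma/2\le y(1-y)\le2\sigma\}$ and that $|w^{(k)}|\lesssim\sigma^{-k}$ for $k\le2$. Put

$$U=\{y:\sigma/4\le y(1-y)\le4\sigma\},\qquad Q=\sqrt{n\sigma}.$$

Then $|U|\lesssim\sigma$, and $-\partial_xF_j(y\mid x)\asymp\sigma$ for $y\in U$.

Suppose first that $Q\le L^3M$. Fix $y\in U$ and apply Lemma 1(a) to $g_i=1_{[0,P_i(y)]}$. The coefficient $a_I(g_i)$ is a bounded tent function of $P_i(y)$, supported on $I$, so every class sum is $O(1)$. Only $O(\sigma2^r+1)$ cells contribute, and at most $n$ pairs $(I,\mathcal C)$. Hence

$$\operatorname{var}N(y)\lesssim\sum_r\min(\sigma2^r+1,\,n2^{-r})\lesssim Q+\log n .$$

Integration by parts gives $|\int w\exp(\mathrm i\theta\sum_iP_i)|\lesssim\delta$. Since $\sigma^2\le Q^2/n$, we obtain

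$$E|Z|^2\lesssim\delta^2+\theta^2\sigma^2(Q+\log n)\lesssim L^9\delta .$$

For the rest of the proof, $Q>L^3M$.

**Part 3: active chains.** Let $\mathcal G_r$ be generated by the first $r$ digits of the points. Write $K=n2^{-r}$ for the number of points in an $r$-cell. The *window* $W_i$ at level $r$ is the preimage under $P_i$ of the $r$-cell containing $u_i$. It has length $\asymp2^{-r}$ and contains the new state of chain $i$. Say that $i$ is *$r$-active at $y$* if $y\in W_i$, and let $A_r(y)$ count these chains.

Let $I$ be an interval of length at most $2^{-r}$, and let $J\subseteq U$ be a point or an interval of length at most $2^{-r}$. The set $R(J,I)=\{i:P_i(J)\cap I\ne\emptyset\}$ is an interval of ranks. By (3),

$$|R(J,I)|\lesssim K/\sigma+\sqrt n.\tag{4}$$

If $I$ is an $r$-cell contained in the range of $F_j(y\mid\cdot)$, then also $|R(y,I)|\ge cK/\sigma-C\sqrt n$. That range has length $\asymp\sigma$.

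Choose a level $r_*$ with $BQ\le n2^{-r_*}<2BQ$, where $B$ is a large constant. For each $r_*$-cell $I$ in the range, $R(y,I)$ contains an $r_*$-block, and so contains an active chain by (1). By (4), each $r_*$-cell holds $O(1)$ active chains. Thus $A_{r_*}(y)\asymp Q$ on $U$, for every outcome of the scrambling.

Fix a constant $a>0$, small in terms of $B$, and consider levels with $L\le K\le aQ$. For these levels $2^{-r}=o(\sigma)$, so neighborhoods of $U_0$ of radius $O(2^{-r})$ lie in $U$. Also, (4) gives $|R(J,I)|\le2^r$. By (1), therefore,

$$\text{at most two chains with points in a given $r$-cell have windows meeting $J$.}\tag{5}$$

Given $\mathcal G_{r_*}$, the count $A_r(y)$ is a sum of independent bounded terms, one for each $r_*$-cell. Its mean is $2^{r_*-r}A_{r_*}(y)\asymp K$. As a function of $y$, it can jump only at $O(n^2)$ points determined by $\xi$. By Chernoff's bound, outside a negligible event,

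$$A_r(y)\asymp K\qquad\text{for all }y\in U\text{ and all levels with }L\le K\le aQ.\tag{6}$$

Apply (6) to the previous step, with $\sigma=1/4$ and $K\asymp L$. An active chain lands within $O(K/n)$ of $y$, so we may assume that

$$\#\{i:\xi_i\in J\}\gtrsim n|J|\quad\text{for all intervals }J\subseteq[\tfrac14,\tfrac34]\text{ with }|J|\ge CL/n.\tag{7}$$

For $j=2$, (7) follows directly from the form of the states in Part 1.

Let $K_0$ be the least power of two that is at least $ML^2$. Let $K_1$ be the smaller of the least power of two that is at least $M^2L^2$ and the greatest power of two that is at most $aQ$. Then $K_0\le K_1$. Denote the corresponding levels by $r_0\ge r_1$. Below, $r_1\le r\le r_0$, so that

$$ML^2\le K\le aQ,\qquad\theta^2K\lesssim L^2.\tag{8}$$

Put $\Pi_r(y)=E[e^{\mathrm i\theta N(y)}\mid\mathcal G_r]$. The $r$-cells are conditionally independent, so $\Pi_r=\prod_I\chi_I$, where $\chi_I$ is the factor due to the chains with $u_i\in I$.

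**Part 4: damping.** We claim that for each $y\in U$, outside a negligible event,

$$|\Pi_r(y)|\le e^{-c\theta^2K}.\tag{9}$$

Call an $r$-cell $I$ *good* if its middle half $I^\circ$ lies in $F_j(y\mid[\frac14,\frac34])$ and $R(y,I)$ lies in a single $r$-block. The first condition holds for at least $c\sigma2^r$ cells. The second fails for at most $K\le a^2\sigma2^r$ cells, one for each boundary between blocks. So there are $\gtrsim\sigma2^r$ good cells.

For $s\le r$, let $D_s$ count the $s$-active chains in the union of the sets $R(y,I^\circ)$ over good $I$. By (7), each of these sets has $\gtrsim K/\sigma$ elements. Choose $s$ with $2^s\asymp K/\sigma$ so that each contains an $s$-block. Then $s\le r_*$ because $a$ is small, and $D_s\gtrsim\sigma2^r$ by (1).

Given $\mathcal G_s$, the count $D_{r_*}$ has mean $2^{s-r_*}D_s$ and is a sum of independent terms of size $O(2^{r_*-s})$. The ratio of the mean to this size is $\gtrsim4^{s-r_*}\sigma2^r\asymp K$. So Chernoff's bound gives $D_{r_*}\gtrsim2^{s-r_*}\sigma2^r$ outside a negligible event. A second application, given $\mathcal G_{r_*}$, gives $D_r\gtrsim2^s\sigma\asymp K$.

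Each chain counted by $D_r$ is the only active chain in its cell. For that cell, $|\chi_I(y)|=|1+\zeta t|$ with $t\in[\frac14,\frac34]$, and this is at most $e^{-c\theta^2}$. This proves (9).

**Part 5: oscillation.** In this part $\theta\le\theta_0$, a small constant, and we work on the event (6). Define

$$t_i(y)=P[u_i\le P_i(y)\mid\mathcal G_r],\qquad\lambda=\sum_it_i'=2^r\sum_iP_i'1_{W_i},\qquad\Lambda=\frac{\Pi_r'}{\zeta\Pi_r}.$$

By (6), $\lambda\asymp n$ on $U$. To measure regularity at the scale $\delta$, put

$$\Omega_g(y)=\frac1n\Big(|g(y+\delta)-g(y)|+\frac1\delta\int_0^\delta|g(y+v)-g(y)|\,dv\Big).$$

We first show that

$$E\int_{U_0}\Omega_\lambda^2\lesssim M/K^2.\tag{10}$$

Let $I_i(y)$ be the $r$-cell containing $P_i(y)$. For $0<v\le\delta$, (6) gives

$$\lambda(y+v)-\lambda(y)=O(M)+2^r\sum_iP_i'(y)\big(1_{I_i(y+v)}-1_{I_i(y)}\big)(u_i).$$

The last term has mean zero. The Haar coefficients of the differences of indicators are piecewise constant in $i$, with at most six jumps. By Lemma 1(b), the variance of this term is $\lesssim2^r\#\{i:I_i(y+v)\ne I_i(y)\}$. For each $i$, the two cells differ on a set of $y$ of measure at most $2^r\delta$. The integrated variance is therefore $\lesssim4^rM$. Since $M\le4^r$, (10) follows.

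Next we compare $\Lambda$ with $\lambda$ on an interval $J\subseteq U$ of length $2^{-r}$. By (5), each $\chi_I$ is there a constant multiple of

$$1+\zeta(t_i+t_k)+\zeta^2\Phi(t_i,t_k),$$

where $\Phi$ is the joint distribution function of the two points, rescaled to the cell. Terms are omitted if fewer than two windows meet $J$. The contribution of $I$ to $\Lambda-\lambda$ is

$$\zeta\,\frac{t_i'\,\partial_1\Phi+t_k'\,\partial_2\Phi-(t_i'+t_k')(t_i+t_k+\zeta\Phi)}{1+\zeta(t_i+t_k)+\zeta^2\Phi}.\tag{11}$$

Hence $|\Lambda-\lambda|\lesssim\theta\lambda$. In particular $\operatorname{Re}\Lambda\asymp|\Lambda|\asymp n$.

Suppose that the two points share exactly $r+q$ digits. The derivative $\partial_1\Phi$ is the conditional distribution function of the second point given the first, and this conditional law depends on only $q+1$ digits of the rescaled first point. So $\partial_1\Phi(t_i(y),t_k(y))$ has at most $2^{q+1}$ monotone pieces on $W_i$, with values in $[0,1]$. The same holds for $\partial_2\Phi$ on $W_k$. Thus (11) has variation $O(\theta2^{r+q})$ on $J$. For a single chain the variation is $O(\theta2^r)$.

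By (1), such a pair lies in two different $(r+q)$-blocks, so $R(J,I)$ contains a multiple of $2^{r+q}$. There are $K2^{-q}$ such ranks, and each lies in $R(J,I)$ for $O(1)$ cells $I$. By (6), only $O(K)$ windows meet $J$. Summing over $q\le m$, we find that $\Lambda-\lambda$ has variation $O(\theta n\log n)$ on $J$. Since $\theta\delta=\pi/n$, every interval $J'$ of length $O(2^{-r})$ satisfies

$$\int_{J'\cap U_0}\Omega_\Lambda\le\int_{J'\cap U_0}\Omega_\lambda+O\Big(\frac{\log n}n\Big).\tag{12}$$

Finally, let $\tilde\Lambda(y)$ be the average of $\Lambda$ over $[y,y+\delta]$. On $U_0$ we have $|\tilde\Lambda|\asymp n$, $|\Lambda-\tilde\Lambda|\le n\Omega_\Lambda$, and $|\tilde\Lambda'|\le n\Omega_\Lambda/\delta$. For $\psi$ of bounded variation supported on $U_0$, integration by parts gives

$$\int\psi\Pi_r=\int\psi\Pi_r\,(1-\Lambda/\tilde\Lambda)-\frac1\zeta\int\Pi_r\,d(\psi/\tilde\Lambda).$$

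As $|\Pi_r|\le1$ and $|n\zeta|^{-1}\asymp\delta$, we get

$$\Big|\int\psi\Pi_r\Big|\lesssim\int|\psi|\Omega_\Lambda+\delta V(\psi).\tag{13}$$

If $\psi$ is Lipschitz, we can apply (13) once more, to $n\psi'/\tilde\Lambda$. This gives

$$\Big|\int\psi\Pi_r\Big|\lesssim\int(|\psi|+\delta|\psi'|)\Omega_\Lambda+\delta^2V(\psi').\tag{14}$$

**Part 6: revealing the digits.** Put $Z_r=E[Z\mid\mathcal G_r]=\int w\Pi_r$. Then

$$E|Z|^2=E|Z_{r_1}|^2+\sum_{r_1\le r<r_0}E|Z_{r+1}-Z_r|^2+E|Z-Z_{r_0}|^2.\tag{15}$$

*The first term.* If $K_1\ge M^2L^2$, it is $O(1/n)$ by (9). Otherwise $K_1\asymp Q>L^3M$. This forces $M\gtrsim L$, so $\theta\le\theta_0$. By (10), (12) and (13),

$$E|Z_{r_1}|^2\lesssim\frac{\sigma M}{Q^2}+\Big(\frac{\sigma\log n}{Q}\Big)^2+\delta^2\lesssim L\delta .$$

*The last term.* Resampling the later digits in one $r$-cell moves $K$ states by $O(2^{-r})$ each. This changes $Z$ by $O(\theta K2^{-r})$. By the Efron–Stein inequality, $E|Z-Z_r|^2\lesssim\theta^2K^3/n$, which is $O(L^6\delta)$ at $r=r_0$. If $\theta>\theta_0$, the same bound holds at $r=r_1$ and the proof is complete. So assume $\theta\le\theta_0$.

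*The middle terms.* Passing from $\mathcal G_r$ to $\mathcal G_{r+1}$ reveals one independent bit for each $r$-cell $I$. Flipping this bit subtracts $\Delta_I=\int w\eta_I\Pi_{r+1}$ from $Z_{r+1}$, where $1-\eta_I$ is the ratio of the new to the old factor of $I$ in $\Pi_{r+1}$.

By (5), these two factors are locally of the form $1+\zeta b_1+\zeta^2b_2$, up to a common constant. Here $b_1$ is a sum of at most two of the functions $t_i$ at level $r+1$, and $b_2$ is a joint probability. Both have Lipschitz constant $O(2^r)$. Expanding the ratio gives

$$\eta_I=\zeta\sum_{i:u_i\in I}e_i+\eta_I^\circ .$$

The function $e_i$ is the old $t_i$ minus the new one. It is supported on the level-$r$ window $W_i$, with $|e_i|\le1$ and $|e_i'|+V(e_i')\lesssim2^r$. On $U_0$, the remainder $\eta_I^\circ$ vanishes outside these $K$ windows, is $O(\theta^2)$, and has Lipschitz constant $O(\theta^22^r)$.

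At level $r+1$, apply (14) to each $we_i$, apply (13) to $w\eta_I^\circ$, and use (12). The result is

$$|\Delta_I|\lesssim\theta\sum_{i:u_i\in I}\int_{W_i\cap U_0}\Omega_\lambda+\frac{\theta K\log n+M}n .$$

The windows of one cell have total length $O(K^2/n)$, and by (6) each $y\in U_0$ lies in $O(K)$ windows altogether. The Efron–Stein and Cauchy–Schwarz inequalities give

$$E|Z_{r+1}-Z_r|^2\lesssim\sum_IE|\Delta_I|^2\lesssim\frac{\theta^2K^3}n\,E\int_{U_0}\Omega_\lambda^2+\frac{\theta^2KL+M^2/K}n .$$

By (8) and (10), this is $O(L^3\delta)$. There are at most $m$ such terms in (15). □

## 4 An Illustration: The $M/M/1$ Queue

### 4.1 The Two Rates

We return to the example of [9, Section 4.1], with arrival rate 1 and service rate $\nu>0$. Fix a number $t\ge2$ of customers. Starting from $X_0=0$, the chain alternates *service steps* and *arrival steps*:

$$X_{2j-1}=X_{2j-2}-\nu^{-1}\log U_{2j-1},\qquad X_{2j}=\max(0,\,X_{2j-1}+\log U_{2j}).$$

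The average waiting time is $Y=t^{-1}\sum_{j=1}^{t-1}X_{2j}$. Using $1-u$ in place of $u$ would change nothing, because it amounts to a digital shift. Define

$$\beta_k=\frac12\int_0^1\log\frac{2k+1+s}{2k+s}\,ds\asymp\frac1{k+1},\qquad\kappa=\sum_{k\ge0}\beta_k^2\approx0.54 .$$

**Proposition 3.** *Fix $t\ge2$ and $\nu>0$, and use nested or linear scrambling. In the natural order,*

$$n^2\operatorname{var}[\bar Y_n]=\frac{\kappa\,(t-1)(2t-1)}{24\,t\,(1+\nu)}\,\log_2n+O(\log\log n).$$

*In the Gray order, $\operatorname{var}[\bar Y_n]\asymp n^{-2}$. For every enumeration, $\operatorname{var}[\bar Y_n]\ge cn^{-2}$.*

The proof uses only the laws of pairs of points, which is why it covers both scramblings.

### 4.2 The Number of States in an Interval

By induction, the state $X$ after a service step has density $\rho(x)=p(x)e^{-\nu x}$ on $[0,\infty)$, where $p$ is a polynomial with nonnegative coefficients and $p(0)>0$. Writing $F$ for its distribution function, we have

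$$1-F\asymp\rho,\qquad|\rho'|\lesssim\rho,\qquad\rho(x+z)\ge e^{-\nu z}\rho(x)\quad(x,z\ge0).\tag{16}$$

**Lemma 3.** *In the natural or Gray order, the number $N(J)$ of states in an interval $J$ after a service step satisfies $\operatorname{var}N(J)\lesssim nP[X\in J]$.*

*Proof.* We first show by induction on the step $l$ that the number of states above any $z\ge0$ has variance $\lesssim nP[X_l>z]$. This statement implies that, for every continuous nondecreasing $g$ with values in $[0,1]$,

$$\operatorname{var}\sum_ig(X_{i,l})\lesssim nE[g(X_l)].\tag{17}$$

Indeed, write $g(x)=g(0)+\int1_{\{x>z\}}dg(z)$ and apply the Cauchy–Schwarz inequality.

For the induction, condition on the previous array. The Haar coefficients of $1_{\{\varphi_l(\xi_i,\cdot)>z\}}$ have at most two monotone pieces in $i$. By Lemma 1(b), the expected conditional variance is $\lesssim nP[X_l>z]$. The variance of the conditional mean obeys the same bound, by (17) at step $l-1$ with $g(x)=P[X_l>z\mid X_{l-1}=x]$.

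Now let $l$ be a service step and $J=(a,b]\subset[0,\infty)$. The Haar coefficients of $1_J(\varphi_l(\xi_i,\cdot))$ are piecewise affine in $e^{\nu\xi_i}$, with at most seven pieces. So Lemma 1(b) again bounds the conditional variance.

The conditional mean is $\sum_ig(\xi_i)$, where $g(x)=P[X\in J\mid X_{l-1}=x]$. This function increases up to $a$ and then decreases. Write $g=g_1-g_2$, with $g_1(x)=g(\min(x,a))$. Both parts satisfy (17), and $Eg_1=P[X\in J]+Eg_2$. Since $X\ge X_{l-1}$, (16) gives

$$Eg_2\le(1-e^{-\nu(b-a)})\,P[X>a]\lesssim P[X\in J].\qquad\square$$

### 4.3 Proof of Proposition 3

Put $d_j=(t-j)/t$. The functions $h_{2j-1}$ and $h_{2j}$ are convex and nondecreasing. A later waiting time has derivative 1 in the current state $x$ unless the queue empties, and this requires a sum of at most $t$ interarrival times to exceed $x$. So both functions satisfy

$$0\le d_j-h'(x)\lesssim e^{-x/2}.\tag{18}$$

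We apply Lemma 1(a) to each term of (2), and write $I=[k2^{-r},(k+1)2^{-r})$.

**Levels $r\ge m$.** At every step $|a_I|\lesssim\beta_k$, so $\sum_{r\ge m}T_r\lesssim n\sum_{r\ge m}2^{-r}=O(1)$. At step 1, with $r=m$ and $k=0$, (18) gives $a_I\ge c$. Hence $T_m\ge c^2$ for every enumeration, which proves the lower bound.

**Service steps, $r<m$.** By convexity, $a_I$ is nondecreasing in the state. By (18), its total increase is $\lesssim\beta_k((k+1)2^{-r})^{1/(2\nu)}$. Summation by parts gives the same bound for each class sum. Therefore

$$T_r\lesssim\sum_{k<2^r}(k+1)^{-2}\big((k+1)2^{-r}\big)^{1/\nu}\lesssim2^{-cr},$$

and these steps contribute $O(1)$.

**Arrival step $2j$, $r<m$.** Extend $h=h_{2j}$ by $h(0)$ to the negative axis, which preserves convexity. Put $x_r=r\log2$ and $w_I(x)=-\partial_xa_I(f_{2j}(x,\cdot))$. Explicitly,

$$w_I(x)=\frac12\int_0^1\Big[h'\big(x-x_r+\log(k+\tfrac{1+s}2)\big)-h'\big(x-x_r+\log(k+\tfrac s2)\big)\Big]ds .$$

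This function is nonnegative and vanishes for $x<x_r-\log(k+1)$. Using (18), we have, uniformly in $k$ and in $R\ge0$,

$$\int w_I=d_j\beta_k,\qquad V(w_I)\le1,\qquad\int_{x_r+R}^\infty w_I\lesssim e^{-R/2}.\tag{19}$$

Let $\rho$ be the density of $X_{2j-1}$, and put $y_r=n2^{-r}\rho(x_r)$. Up to constants, this is the mean number of states above $x_r$ per class. The ratio $y_{r+1}/y_r$ does not depend on $n$ and tends to $2^{-1-\nu}$. So the first level $\bar r$ with $y_{\bar r}<1$ satisfies

$$\bar r=\frac m{1+\nu}+O(\log m),\qquad\sum_{r<\bar r}y_r^{-c}+\sum_{r\ge\bar r}y_r^c=O(1)\tag{20}$$

for each fixed $c>0$.

Suppose $r\ge\bar r$. A class sum is $O(\beta_k)$, and it vanishes unless the class has a state above $x_r-\log(k+1)$. By (16),

$$ET_r\lesssim\sum_k(k+1)^{-2}\min\big(1,\,y_r(k+1)^\nu\big)\lesssim y_r^c .$$

These levels contribute $O(1)$ in both orders.

Suppose $r<\bar r$. We claim that for $\pi2^{-r-1}\le\theta\le\pi$,

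$$\big(E|Z(w_I,\theta)|^2\big)^{1/2}\lesssim\theta^{1/2}+y_r^{-c}.\tag{21}$$

We may assume that $y_r$ is large. Put $\delta=\pi/(n\theta)$ and $R=(2\nu)^{-1}\log y_r$. By (19), truncating $w_I$ at $x_r+R$ changes $Z$ by $O(y_r^{-c})$. By (16), both $\rho$ and $1-F$ are $\gtrsim\delta y_r^{1/2}$ on $[0,x_r+R]$.

Change variables to $v=F(x)$. The truncated integral becomes $\int\omega(v)e(v)\,dv$, where $e(v)=\exp(\mathrm i\theta N(F^{-1}(v)))$ and $\omega$ is the truncation of $w_I/\rho$. The weight $\omega$ is supported on $[0,1-\delta]$ and satisfies $\int\omega\lesssim1$ and $\delta V(\omega)\lesssim y_r^{-1/2}$. Shifting by $\delta$ gives

$$2\int\omega e=\int\omega(v)\big(e(v)+e(v+\delta)\big)\,dv+O(y_r^{-1/2}).$$

Since $\theta n\delta=\pi$, we have $|e(v)+e(v+\delta)|\le\theta|N(J_v)-n\delta|$, where $J_v=F^{-1}((v,v+\delta])$. The count $N(J_v)$ has mean $n\delta$. By Lemma 3, the right side has $L^2$ norm $\lesssim\theta\sqrt{n\delta}\asymp\theta^{1/2}$. This proves (21).

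We also have $|Z(w_I,\theta)|\le\beta_k$, so $E|Z|^2\le\beta_k^{3/2}(E|Z|^2)^{1/4}$. By (21) and the moment bound in Lemma 2,

$$\varepsilon_r:=\sum_{r\text{-cells }I}\int E|Z(w_I,\theta)|^2d\alpha_r\lesssim2^{-r/4}+y_r^{-c}.$$

By (20), $\sum_{r<\bar r}\varepsilon_r^{1/2}=O(1)$.

In the Gray order, Lemma 2 gives $ET_r\le\varepsilon_r$, so the step contributes $O(1)$. In the natural order, it gives

$$ET_r=\frac{d_j^2}4\sum_{k<2^r}\beta_k^2+O(\varepsilon_r^{1/2}),$$

so the step contributes $d_j^2\kappa\bar r/4+O(1)$. The proposition follows from (20) and $\sum_{j=1}^{t-1}d_j^2=(t-1)(2t-1)/(6t)$. □

### 4.4 Scope and Remaining Questions

Proposition 3 gives an asymptotic explanation of the observation in [9]. Its error term depends on $t$, and we do not claim that the leading term is numerically accurate for $t=100$ at the sample sizes used there.

In Proposition 1, the exponent 3 is sharp, but we have not determined whether a logarithmic factor is needed. The proof of Proposition 2 uses the independence of distinct cells, so it does not cover linear scrambling. Chains with several uniforms per step or with a random horizon are not treated here.
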